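# THE COST OF SEARCHING FOR A FEASIBLE SOLUTION OF THE APEX DUAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Apex dual bounds a convex function on $R^n$ from below once points have been found whose gradients surround the origin. We study the worst-case cost of finding such points for smooth strongly convex functions with known curvature bounds of ratio $\kappa>1$ and a minimizer in a known ball. If the points are fixed in advance, the least number that always suffices is exactly a covering number of the sphere. It equals $((\kappa+1)/(2\sqrt\kappa))^{n-1}$ up to a factor $O(n^2)$, and random sampling gains at most this factor. Any fixed number of adaptive stages still requires exponentially many points. With $n^A$ points, for fixed $A>1$, we show that $(1+o(1))\sqrt{\kappa/8}\,\ln n$ stages are necessary and sufficient when $\kappa\to\infty$ and $\kappa=n^{o(1)}$.

## 1. Introduction

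In this paper, we ask how hard it is to obtain a first finite bound from the Apex dual of Duffin [4] and of Duffin, Karney and Prisman [6]. Let $f$ be a differentiable convex function on $R^n$. If nonnegative weights $w_i$ with sum one satisfy $\sum w_i\nabla f(x_i)=0$, then

$$\inf f\geq\sum w_i\,[f(x_i)-x_i\cdot\nabla f(x_i)].\tag{1.1}$$

A feasible solution of the Apex dual consists, up to order, of $n+1$ points whose gradients have the origin in the interior of their convex hull. The duality theorem of [6] assumes that such a solution exists, and the algorithm outlined there, following [5], begins by locating one with a grid or Monte Carlo search. This leaves three questions:

a) How many points must such a search use?

b) How much is gained by searching in several stages?

c) What does a feasible solution reveal about the position of the minimizer?

For a positive definite quadratic, the vertices of any simplex around the minimizer are feasible. We show that quadratics are misleading here. For each condition number $\kappa>1$, the answer to (a) is exponential in $n$, however accurately the minimizer has been approximated beforehand. For (b), we find the number of stages needed with polynomially many points, including the leading constant when $\kappa\to\infty$ and $\kappa=n^{o(1)}$. For (c), we give a sharp distance bound and show that the minimizer may lie outside the simplex.

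The closest earlier lower bound known to us is linear in $n$. By results of Wendel [16] and of Wagner and Welzl [15], at least about $2n$ independent samples from a density are needed before their convex hull is likely to contain the origin. Polyak and Shcherbakov [14] show that Monte Carlo search is exponentially slow at approaching an optimum, and [2], [10] bound the number of stages needed for minimization. These bounds concern an unknown optimum, which here is essentially given. The accuracy certificates of [11] use a bounded domain and so do not require (1.1).

The constant in (b) is not inherited from minimization. A natural way to produce a prescribed gradient $v$ is to minimize $f(x)-v\cdot x$. For large $\kappa$ and high dimension, the best worst-case error of a first order method for that problem is about $e^{-r/\sqrt\kappa}$ after $r$ steps [3]. Quadratic examples [12] give the lower bound $e^{-2r/\sqrt\kappa}$. The rate governing our problem is $e^{-\sqrt2\,r/\sqrt\kappa}$, so both a different method and a different example are required.

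Section 2 answers (a) and (c). In Section 3 we construct a multistage search, and in Section 4 we prove the corresponding lower bound. The last section treats strict feasibility and constraints.

## 2. The one-stage case

Throughout, $n\geq2$, $\kappa>1$, and $|\cdot|$ is the Euclidean norm. Let $\mathcal F$ be the class of differentiable functions $f$ on $R^n$ for which $f-\frac12|x|^2$ and $\frac\kappa2|x|^2-f$ are convex and the minimizer $x^*$ satisfies $|x^*|\leq1$. The radius is immaterial, as one sees by replacing $f(x)$ with $\eta^2f(x/\eta)$.

An *$r$-stage search* selects a finite set of points at each of $r$ stages and then learns $f$ and $\nabla f$ at these points. Each selection may depend measurably on earlier answers and on random choices, and $n$ and $\kappa$ are known. The search *succeeds* if the origin lies in the convex hull of all the gradients found. If it does not succeed, then the maximum of the tangent planes is unbounded below, and convexity alone yields no finite bound.

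We call a set $X$ *spanning* for $f$ if for every unit vector $u$ there is an $x\in X$ with $u\cdot\nabla f(x)<0$. This means that the origin is interior to the convex hull of $\nabla f(X)$. The searches we construct will have this stronger property.

For $0\leq t<1$, let $\Gamma_n(t)$ be the least size of a set $V$ of unit vectors such that every unit vector $u$ satisfies $u\cdot v>t$ for some $v\in V$. If $u$ is uniform on the unit sphere of $R^n$ and $|v|=1$, the standard estimate for a cap is

$$\Pr(u\cdot v\geq t)\leq\tfrac12(1-t^2)^{(n-1)/2}.\tag{2.1}$$

This estimate and the covering theorem of Böröczky and Wintsche [1] give, with an absolute constant $C$,

$$2(1-t^2)^{-(n-1)/2}\leq\Gamma_n(t)\leq Cn^2(1-t^2)^{-(n-1)/2}.\tag{2.2}$$

The signed coordinate vectors show that $\Gamma_n(t)\leq2n$ for $t<n^{-1/2}$. Finally, define $\alpha\in(0,\pi/2)$ and $K$ by

$$\cos\alpha=\frac{\kappa-1}{\kappa+1},\qquad K=\frac1{\sin\alpha}=\frac{\kappa+1}{2\sqrt\kappa}.$$

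Thus $K^2$ is the Kantorovich constant. The first part of the next lemma is classical. The second shows that a single function is extremal at all points at once.

LEMMA 2.1. *Let $u$ be a unit vector.*

(i) *If $f\in\mathcal F$ and $d=x-x^*$, then $u\cdot\nabla f(x)\leq\frac{\kappa+1}2(u\cdot d+|d|\cos\alpha)$.*

(ii) *There is an $f_u\in\mathcal F$, minimized at $0$, such that $u\cdot\nabla f_u(x)$ has the same sign as $u\cdot x+|x|\cos\alpha$ for every $x$.*

PROOF. The gradient of $f-\frac{\kappa+1}4|x|^2$ is Lipschitz with constant $\frac{\kappa-1}2$. Hence $|\nabla f(x)-\frac{\kappa+1}2d|\leq\frac{\kappa-1}2|d|$, which gives (i).

For (ii), let $P$ be the projection onto the circular cone with axis $u$ and half-angle $\beta=\arctan\sqrt\kappa$. The function $\frac12|Px|^2$ is convex, and its gradient $Px$ is 1-Lipschitz. Therefore

$$f_u(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2|Px|^2$$

belongs to $\mathcal F$. Let $x\neq0$ make the angle $\varphi$ with $u$. We must show that $u\cdot\nabla f_u(x)$ has the sign of $\cos\varphi+\cos\alpha$.

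If $\varphi\leq\beta$, then $Px=x$ and both quantities are positive. If $\varphi\geq\beta+\pi/2$, then $Px=0$ and both are negative, because $\sin\beta>\cos\alpha$. In the remaining case,

$$\frac{u\cdot\nabla f_u(x)}{|x|}=\cos\varphi+(\kappa-1)\cos\beta\cos(\varphi-\beta)=\sqrt\kappa\,\sin(\varphi+\alpha).$$

This has the sign of $\pi-\alpha-\varphi$, as required.

THEOREM 2.2.

(i) *The least size of a set which is spanning for every $f\in\mathcal F$ is exactly $\Gamma_n(\cos\alpha)$. In particular, it lies between $2K^{n-1}$ and $Cn^2K^{n-1}$.*

(ii) *For every one-stage search with at most $N$ points, whatever their joint distribution, there is an $f\in\mathcal F$ on which the probability of success is at most $N/(2K^{n-1})$.*

PROOF. Let $V$ attain $\Gamma_n(\cos\alpha)$. By compactness there is a $t>\cos\alpha$ such that every unit $u$ satisfies $u\cdot v\leq-t$ for some $v\in V$. For this $v$ and $d=Rv-x^*$,

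$$u\cdot d+|d|\cos\alpha\leq2-R(t-\cos\alpha).$$

By Lemma 2.1(i), the set $RV$ is spanning for all $f\in\mathcal F$ once $R$ is large.

Conversely, let $X$ have fewer than $\Gamma_n(\cos\alpha)$ points. Choose $x^*\notin X$ in the unit ball. There is a unit vector $u$ with $-u\cdot(x-x^*)\leq|x-x^*|\cos\alpha$ for all $x\in X$. By Lemma 2.1(ii), $X$ is not spanning for $f_u(\cdot-x^*)$. Together with (2.2), this proves (i).

For (ii), take $x^*$ uniform in the unit ball and $u$ uniform on the sphere, independently of each other and of the search. Let $f=f_u(\cdot-x^*)$. Almost surely no selected point equals $x^*$. By Lemma 2.1(ii) and (2.1), each selected point satisfies $u\cdot\nabla f(x)\leq0$ with probability at most $1/(2K^{n-1})$. Success requires at least one such point. The asserted bound therefore holds on average over $(u,x^*)$, and hence for some fixed pair.

The same lemma answers question (c).

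PROPOSITION 2.3. *If $X$ is spanning for $f\in\mathcal F$ and lies in a closed ball with center $c$ and radius $R$, then $|x^*-c|<KR$. The constant $K$ is best possible, even for sets of $n+1$ points.*

PROOF. Suppose that $|x^*-c|\geq KR$, and let $u$ be the unit vector along $x^*-c$. For each $x$ in the ball, $x-x^*$ makes an angle of at most $\alpha$ with $-u$. Lemma 2.1(i) gives $u\cdot\nabla f(x)\leq0$ on $X$, so $X$ is not spanning. Sharpness follows from the next example.

EXAMPLE 1. Let $f=f_u$ and $\alpha<\varphi<\pi/2$. Let $e_1,\ldots,e_n$ be unit vectors forming a regular simplex centered at the origin of $u^\perp$. Put

$$x_0=-u,\qquad x_i=\cos\varphi\,(-u\cos\varphi+e_i\sin\varphi),\quad i=1,\ldots,n.$$

Then $\nabla f(x_0)=-u$. By symmetry and Lemma 2.1(ii), $\nabla f(x_i)=au+be_i$, with $a,b>0$ independent of $i$. Thus the points are feasible for the Apex dual. They lie within distance $\sin\varphi$ of $x_0$, whereas $|x^*-x_0|=1$. The ratio tends to $K$ as $\varphi\downarrow\alpha$.

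All these points satisfy $u\cdot x_i<0$, so their simplex misses $x^*=0$. The assertion in Section 2 of [6] that a feasible triangle contains the minimizer thus fails for every $\kappa>1$.

## 3. The multistage case

To obtain a spanning set, we do not need any one gradient to be near a prescribed direction. It is enough that a positive combination of gradients be near it. We exploit this with an iteration which need not converge.

Let $L=\kappa-1$ and

$$F(x)=f(x)-f(0)-\nabla f(0)\cdot x-\tfrac12|x|^2.$$

Then $F$ is convex, $\nabla F$ is $L$-Lipschitz, $F(0)=0$ and $\nabla F(0)=0$. Given a vector $q_0$, put $x_0=y_0=0$ and

$$x_{j+1}=y_j+q_j,\qquad y_{j+1}=x_{j+1}-\frac{g_{j+1}}L,\qquad q_{j+1}=q_j-\frac{2g_{j+1}}L,\tag{3.1}$$

where $g_j=\nabla F(x_j)$. This is the optimized gradient method of Kim and Fessler [8] with both momentum coefficients set to one. We start it at a minimizer of $F$, with a nonzero velocity. The energy estimate below is adapted from the analysis of that method in [13].

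Define

$$\rho=\frac{2\kappa+1-\sqrt{8\kappa+1}}{2\kappa},\qquad t_r=(1+(1-\rho)r)\rho^r.$$

The number $\rho$ is the root in $(0,1)$ of

$$\rho(3-\rho)=L(1-\rho)^2,\tag{3.2}$$

and $t_r<1$ for all $r\geq1$.

LEMMA 3.1. *For $f\in\mathcal F$, the points (3.1) satisfy*

$$\Big|(1-\rho)^2\sum_{j=1}^r\rho^{j-1}\nabla f(x_j)-q_0\Big|\leq t_r|q_0|+\kappa.$$

PROOF. We use the inequality [12, Theorem 2.1.5]

$$F(x)\geq F(x')+\nabla F(x')\cdot(x-x')+\frac1{2L}|\nabla F(x)-\nabla F(x')|^2.$$

Let $E_j=F(x_j)-|g_j|^2/(2L)$. Taking $x'=0$ shows that $E_j\geq0=E_0$. Taking $x=x_j$ and $x'=x_{j+1}$ gives

$$E_{j+1}-E_j\leq g_{j+1}\cdot q_j-\frac{|g_{j+1}|^2}L=\frac L4\big(|q_j|^2-|q_{j+1}|^2\big).$$

Summing, we obtain $|q_j|\leq|q_0|$ for all $j$. Since $y_{j+1}-y_j=(q_j+q_{j+1})/2$, we also have $|y_r|\leq r|q_0|$.

Now put $S_j=q_j+(1-\rho)y_j$, so that $S_0=q_0$ and $\rho^r|S_r|\leq t_r|q_0|$. By (3.1) and (3.2),

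$$S_j-\rho S_{j+1}=(1-\rho)^2x_{j+1}+\frac{\rho(3-\rho)}Lg_{j+1}=(1-\rho)^2[\nabla f(x_{j+1})-\nabla f(0)].$$

Multiply by $\rho^j$ and sum over $0\leq j<r$. The left side becomes $q_0-\rho^rS_r$. On the right, $\nabla f(0)$ has total weight at most one and norm at most $\kappa$. The lemma follows.

THEOREM 3.2. *For each $r\geq1$ there is a deterministic $r$-stage search, with at most $1+r\Gamma_n(t_r)$ points, which produces a spanning set for every $f\in\mathcal F$. In particular, $2nr+1$ points suffice if $t_r<n^{-1/2}$.*

PROOF. Let $V$ attain $\Gamma_n(t_r)$. Choose $t>t_r$ such that each unit $u$ satisfies $u\cdot v\leq-t$ for some $v\in V$, and take $R>\kappa/(t-t_r)$. Run (3.1) simultaneously for all $q_0=Rv$, $v\in V$. The points $x_j$ are evaluated at stage $j$, and the origin at stage one.

Given $u$, choose $v$ as above. By Lemma 3.1, a positive combination of the gradients from its run has inner product with $u$ at most $-tR+t_rR+\kappa<0$. Hence one of these gradients has negative inner product with $u$.

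## 4. Lower bounds

We now construct functions which keep every observed gradient in one open half space. As in the parallel lower bounds of [2], [10], each stage uncovers at most one new hidden direction. We begin with a chain function. Like the examples of Drori and Taylor [3], it is defined by a constrained quadratic maximization, but it is designed to control the convex hull of the gradients.

Fix an integer $k\geq2$ and a number $\omega>0$. Put

$$Z=\sum_{h=1}^{k-1}(k-h)e^{-(h-1)\omega},\qquad B=2-2\cosh\omega+\frac1Z\sum_{|h|<k}(k-|h|)e^{h\omega}.$$

The last sum is at least $2Z\cosh\omega$, so $B\geq2$. We call $(k,\omega,\varepsilon)$ *admissible* if $0<\varepsilon\leq1/6$ and

$$(1+6\varepsilon)B\leq\Lambda(2\cosh\omega-2),\qquad\text{where }\Lambda=\kappa-1-10\varepsilon.\tag{4.1}$$

Fix an admissible triple and an integer $r\geq1$. Note that $\Lambda>0$. Put

$$m=k+r,\qquad\delta=\frac{\varepsilon(1-e^{-\omega})^2e^{-m\omega}}{4\kappa}.\tag{4.2}$$

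Define $m\times m$ matrices by

$$(Dz)_i=z_i-z_{i-1}\quad(z_0=0),\qquad H_{ij}=\frac{\max(k-|i-j|,0)}Z,\qquad M=DD^T+H.$$

The matrix $ZH$ is the Gram matrix of the indicator functions of consecutive integer intervals of length $k$. Thus $H$ is positive semidefinite and $M$ is positive definite. Let

$$Q=\{p\in R^m: p\geq0,\ p_{i+1}\leq e^\omega p_i\text{ for }i<m\},$$

$$G(d)=\max_{p\in Q}\ \big(p\cdot d-\tfrac12p\cdot Mp\big),\tag{4.3}$$

and let $p(d)$ be the unique maximizer. Finally, put $b_i=e^{i\omega}$ and $b=(b_1,\ldots,b_m)$. Observe that $b\in Q$.

LEMMA 4.1.

(i) *The function $z\mapsto G(Dz)$ is convex. Its gradient $D^Tp(Dz)$ is 1-Lipschitz and vanishes at $0$.*

(ii) *If $k\leq l<m$ and $d_i\leq0$ for all $i>l$, then $p_i(d)=0$ for all $i>l$.*

(iii) *If $p_m(d)=0$, then $b\cdot d\leq B\,b\cdot p(d)$.*

PROOF. As the conjugate of a closed strongly convex function, $G$ is convex with gradient $p(d)$. The optimality conditions at two points $Dz$ and $D(z+\Delta z)$ give

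$$|D^T\Delta p|^2\leq\Delta p\cdot M\Delta p\leq D^T\Delta p\cdot\Delta z.$$

Since $p(0)=0$, this proves (i).

For (ii), write $p(d)=p'+p''$, where $p'$ retains the first $l$ coordinates. Then $p'\in Q$ and $p''\geq0$. For $i>l+1$ we have $(Mp')_i=(Hp')_i\geq0$. The inequalities defining $Q$ also give

$$(Mp')_{l+1}=-p'_l+\frac1Z\sum_{h=1}^{k-1}(k-h)p'_{l+1-h}\geq-p'_l+p'_l=0.$$

Passing from $p'$ to $p(d)$ therefore changes the objective in (4.3) by

$$p''\cdot d-p''\cdot Mp'-\tfrac12p''\cdot Mp''\leq0.$$

By uniqueness, $p''=0$.

For (iii), $b$ is a feasible direction at $p=p(d)$, so $b\cdot d\leq p\cdot Mb$. For $1<i<m$ we have $(DD^Tb)_i=(2-2\cosh\omega)b_i$, while

$$(DD^Tb)_1=(1-e^\omega)b_1\leq(2-2\cosh\omega)b_1.$$

Bounding $(Hb)_i$ by the full sum over $|h|<k$, we obtain $(Mb)_i\leq Bb_i$ for all $i<m$. Since $p\geq0$ and $p_m=0$, (iii) follows.

Suppose now that $m\leq n$. Let $U$ be an $n\times m$ matrix with orthonormal columns $u_1,\ldots,u_m$. For $x\in R^n$ write

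$$z=U^Tx,\qquad s=\sqrt{1+|x|^2},\qquad d=Dz-2\delta s\mathbf 1,$$

where $\mathbf1$ is the vector of ones. Define

$$f_U(x)=\tfrac12(1+4\varepsilon)|x|^2+\varepsilon sz_1+\Lambda G(d).\tag{4.4}$$

The factor $s$ makes the construction act at all large scales, so a search cannot escape it by using distant points.

LEMMA 4.2. *The function $f_U$ belongs to $\mathcal F$. Moreover, there is a vector $u$, depending on $U$, such that $u\cdot\nabla f_U(x)>0$ whenever $|z_m|\leq\delta s$ and $p_m(d)=0$.*

PROOF. Put $\Phi(x)=G(DU^Tx)$ and $v=2\delta\sum_i i\,u_i$, so that $G(d)=\Phi(x-sv)$. The number $\tau=|v|$ satisfies

$$\tau\leq2\delta m^{3/2}\leq\frac{\varepsilon}{2\kappa}(m\omega)^2e^{-m\omega}\leq\frac\varepsilon{2\kappa}.$$

Hence $\Lambda\tau(1+\tau)\leq\varepsilon$. By Lemma 4.1(i), $|\nabla\Phi(x-sv)|\leq(1+\tau)s$, and so

$$\Lambda\,|v\cdot\nabla\Phi(x-sv)|\leq\varepsilon s.\tag{4.5}$$

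The map $x\mapsto x-sv$ is a diffeomorphism whose Jacobian $J$ has norm at most $1+\tau$. Almost everywhere, the Hessian of the last term of (4.4) is therefore

$$\Lambda J^T(\nabla^2\Phi)J-\Lambda(v\cdot\nabla\Phi)\nabla^2s.$$

The first matrix has eigenvalues in $[0,\Lambda+2\varepsilon]$. Since $\|\nabla^2s\|\leq1/s$, the second has norm at most $\varepsilon$, and the Hessian of $sz_1$ has norm at most 3. Thus the eigenvalues of $\nabla^2f_U$ lie in $[1,1+\Lambda+10\varepsilon]=[1,\kappa]$ almost everywhere. As $\nabla f_U$ is locally Lipschitz, the two convexity conditions follow.

At $x=0$ we have $d<0$ and $p(d)=0$, so $\nabla f_U(0)=\varepsilon u_1$. Hence $|x^*|\leq\varepsilon$ and $f_U\in\mathcal F$.

For the second claim, write $p=p(d)$. Differentiation and (4.5) give

$$\nabla f_U(x)=\mu x+\varepsilon su_1+\Lambda UD^Tp,$$

where $\mu$ depends on $x$ and $0<\mu\leq1+6\varepsilon\leq2$. Take $u=Ua$, where $a_i=b_{i+1}-b_i$. Then $Da\geq(2\cosh\omega-2)b$ coordinatewise. Summation by parts and Lemma 4.1(iii) yield

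$$u\cdot x=b_{m+1}z_m-b\cdot Dz\geq-B\,b\cdot p-2\delta s\sum_{i=1}^{m+1}b_i.$$

Consequently,

$$u\cdot\nabla f_U(x)\geq\big[\Lambda(2\cosh\omega-2)-(1+6\varepsilon)B\big]\,b\cdot p+s\Big[\varepsilon a_1-4\delta\sum_{i=1}^{m+1}b_i\Big].$$

The first bracket is nonnegative by (4.1). The second is positive, because

$$4\delta\sum_{i=1}^{m+1}b_i<\frac{4\delta e^{(m+1)\omega}}{1-e^{-\omega}}=\frac{\varepsilon(e^\omega-1)}\kappa<\varepsilon a_1.$$

This proves the lemma.

THEOREM 4.3. *Let $(k,\omega,\varepsilon)$ be admissible and let $\delta$ be given by (4.2). For every $r$-stage search with at most $N\geq1$ points in all, there is an $f\in\mathcal F$ on which the probability of success is at most*

$$(r+1)N\exp(-n\delta^2/4).$$

PROOF. If $m>n/2$, the inequality $2\delta m^{3/2}\leq1$ gives $n\delta^2/4\leq1/8$, and the asserted bound exceeds one. Assume then that $m\leq n/2$. Fix the random choices of the search, and choose $U$ uniformly among orthonormal frames.

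Call $x$ *quiet at stage $j$* if $|z_i|<\delta s$ for all $k+j-1\leq i\leq m$. Define $f_j$ by (4.4), with the maximum in (4.3) restricted to vectors satisfying $p_i=0$ for $i\geq k+j$. The function $f_j$ depends only on $u_1,\ldots,u_{k+j-1}$.

Suppose that $x$ is quiet at stage $j\leq r$. Then $d_i<0$ for $i\geq k+j$, throughout a neighborhood of $x$. By Lemma 4.1(ii), $f_U=f_j$ on this neighborhood and $p_m(d)=0$. Lemma 4.2 then gives $u\cdot\nabla f_U(x)>0$.

Consider the auxiliary run in which stage $j$ is answered using $f_j$. The points selected at stage $j$ of this run depend only on $u_1,\ldots,u_{k+j-2}$. Given these vectors, each remaining $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-m+2$. For each selected $x$ and each such $i$, (2.1) gives the conditional bound

$$\Pr(|u_i\cdot x|\geq\delta s)\leq(1-\delta^2)^{(n-m+1)/2}\leq e^{-n\delta^2/4}.$$

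There are at most $r+1$ such indices. The expected number of selected points which are not quiet at their stage is thus at most $(r+1)Ne^{-n\delta^2/4}$.

If all are quiet, induction on the stage shows that the auxiliary run coincides with the run on $f_U$. Every gradient found then has positive inner product with $u$, and the search fails. Averaging over the random choices of the search, and then fixing a suitable $U$, completes the proof.

Say that a search is *reliable* if it succeeds with probability at least $1/2$ on every $f\in\mathcal F$.

COROLLARY 4.4.

(i) *For every $\kappa>1$ there are $c,\omega>0$, depending only on $\kappa$, such that a reliable $r$-stage search needs at least $\exp(cne^{-2\omega r})/(2r+2)$ points.*

(ii) *Fix $A>1$, and let $r^*(n,\kappa)$ be the least number of stages of a reliable search with at most $n^A$ points. For fixed $\kappa>1$, $r^*(n,\kappa)=\Theta(\ln n)$ as $n\to\infty$. If $\kappa\to\infty$ and $\kappa=n^{o(1)}$, then*

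$$r^*(n,\kappa)=(1+o(1))\sqrt{\kappa/8}\ \ln n.$$

*The upper bounds are attained by a deterministic search which always produces a spanning set.*

PROOF. For $k=2$ we have $B=4$. Thus (4.1) holds with $\varepsilon=\min(1/6,(\kappa-1)/20)$ and $\omega$ sufficiently large. Theorem 4.3 gives (i).

For the upper bounds in (ii), put $\omega_0=-\ln\rho$. Then $t_r\leq(1+\omega_0r)e^{-\omega_0r}$. For large $n$ this is less than $n^{-1/2}$ when

$$r=\big\lceil(\tfrac12\ln n+\ln\ln n)/\omega_0\big\rceil.$$

Moreover $\omega_0=\sqrt{2/\kappa}+O(1/\kappa)$ as $\kappa\to\infty$. In both regimes $r=n^{o(1)}$, so eventually $2nr+1\leq n^A$. Theorem 3.2 gives both upper bounds, and (i) then gives the lower bound for fixed $\kappa$.

It remains to choose the parameters for large $\kappa$. Put

$$\varepsilon=\kappa^{-1/4},\qquad k=\lceil1/\varepsilon\rceil,\qquad\omega=(1+5\varepsilon)\sqrt{2/\kappa}.$$

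Since $Z\geq e^{-k\omega}k(k-1)/2$ and $\sum_{|h|<k}(k-|h|)=k^2$, we have $B\leq2e^{2k\omega}k/(k-1)$. Therefore

$$(1+6\varepsilon)B\leq2\big[1+(7+2\sqrt2)\varepsilon+O(\varepsilon^2)\big],$$

whereas

$$\Lambda(2\cosh\omega-2)\geq\Lambda\omega^2=2\big[1+10\varepsilon+O(\varepsilon^2)\big].$$

As $7+2\sqrt2<10$, the triple is admissible for large $\kappa$. For such $\kappa$, (4.2) also gives $\delta^2/4\geq\kappa^{-5}e^{-2\omega r}$. Theorem 4.3, applied with $r=r^*$, now implies

$$n\kappa^{-5}e^{-2\omega r^*}\leq\ln\big(2(r^*+1)n^A\big)=O(\ln n).$$

Since $\kappa=n^{o(1)}$, it follows that $2\omega r^*\geq(1-o(1))\ln n$. This is the required lower bound.

For fixed $\kappa$, the exponents $\omega_0$ and $\omega$ above do not coincide. For large $\kappa$ their ratio is $1+O(\kappa^{-1/4})$. We have not determined the exact exponent at a fixed $\kappa$.

## 5. Computational remarks

By Carathéodory's theorem, a spanning set contains at most $n+1$ points which give a bound (1.1), and these can be found by linear programming. The formulation in [6] asks for exactly $n+1$ strictly positive weights. To ensure this in Theorems 2.2(i) and 3.2, accompany each point by an independent uniform point within distance one of it. If $R$ is taken large enough, the same estimates show that the added points are spanning. Since $\nabla f$ is bi-Lipschitz, any $n$ of their gradients are almost surely linearly independent. The added points therefore contain a feasible solution of the Apex dual with probability one.

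Treating the multiplier as a search variable, as proposed in [6] for constrained programs, does not avoid the lower bounds. Minimize $f_U$ subject to $u_1\cdot x+1\leq0$. This constraint is active, and it discloses only $u_1$, on which the proof of Theorem 4.3 already conditions. The gradient of the Lagrangian is $\nabla f_U+\lambda u_1$, and $u\cdot u_1=a_1>0$. At quiet points these gradients lie in the same open half space for all $\lambda\geq0$.

Finally, a few stages can make a large difference. Let $n=100$ and $\kappa=9$. By Theorem 2.2, any reliable grid or Monte Carlo search in one stage needs at least $(5/3)^{99}>10^{21}$ points. On the other hand $t_7<0.09$, so Theorem 3.2 produces a spanning set with 1401 points in seven stages. The curvature bounds serve only to place these points. The resulting bound (1.1) is valid by convexity alone.
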